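\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathcal{W}}
\newcommand{\nc}{\operatorname{nc}}

\begin{document}

\title{On the eigendistribution of weighted regular graphs: a proof by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $d\ge2$ and put independent, identically distributed weights, with all moments finite, on the edges of a large $d$-regular graph with few short cycles. A theorem of Goldmakher, Khoury, Miller and Ninsuwan says that exactly one weight distribution with second moment $1/4$ reappears, after rescaling, as the limiting mean spectral distribution. Its moments match those of the semi-circle through order seven but not at order eight, and each fixed moment is within $O(1/d^2)$ of the semi-circular one. We give a short proof of this theorem, including the exact eighth moment. Every part comes from counting, in two ways, closed walks in a tree together with pairings of their steps.
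\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenvalues of a graph record its closed walks, and a large $d$-regular graph with few short cycles looks like a tree from almost every vertex. McKay \cite{McK} used these two facts to show that the spectral measures of such graphs converge to Kesten's measure. If the edges carry random weights, the limit depends on the distribution of the weights. Goldmakher, Khoury, Miller and Ninsuwan \cite{GKMN} asked when the limit is a rescaled copy of that distribution. Our purpose is to give a simpler proof of their answer. We use the following notation, with $d\ge2$ throughout.

\begin{itemize}
\item $\w$, $\mu_\w(k)$: A \emph{distribution}, meaning a probability measure on $\R$ with all moments finite, and its $k$th moment.\footnote{Absolute continuity is neither assumed nor asserted. This agrees with \cite{GKMN}, where constant weights are allowed and a ``density'' may be a sum of Dirac masses. The case $d=1$ has to be excluded, since $T_1$ fixes every symmetric distribution.}

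\item $\w^{(\lambda)}$: The rescaling $\w^{(\lambda)}(A)=\w(\lambda A)$, where $\lambda>0$. Its $k$th moment is $\lambda^{-k}\mu_\w(k)$.

\item $G_i$: Simple $d$-regular graphs, deterministic or random, on $N_i\to\infty$ vertices, such that the expected number of cycles of each fixed length is $o(N_i)$. Uniformly random $d$-regular graphs qualify, as these expectations are then bounded \cite{Bo,McK}.

\item $\nu_i$, $T_d\w$: Give the edges of $G_i$ weights drawn from $\w$, independently of each other and of $G_i$. Then $\nu_i$ is the expected empirical eigenvalue distribution of the weighted adjacency matrix, and $T_d\w$ is the weak limit of the $\nu_i$.

\item $C_k$, $c_{2k}$: The Catalan number $\frac1{k+1}\binom{2k}{k}$, and the $2k$th moment $c_{2k}=C_k/4^k$ of the semi-circle distribution of variance $1/4$.
\end{itemize}

We call $\w$ an \emph{eigendistribution} of $T_d$ if the limit $T_d\w$ exists and equals $\w^{(\lambda)}$ for some $\lambda>0$. The main result of \cite{GKMN}, Theorem 1.2 there, is as follows.

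\begin{thm}\label{thm:main}
For each $d\ge2$, exactly one distribution $\w_d$ with second moment $1/4$ is an eigendistribution of $T_d$. It does not depend on the sequence $G_i$. Its odd moments vanish, and for every $k\ge1$
\begin{equation}\label{eq:asymp}
\mu_{\w_d}(2k)\ =\ c_{2k}+O(1/d^2),
\end{equation}
with an implied constant depending only on $k$. Moreover,
\begin{equation}\label{eq:values}
\mu_{\w_d}(4)=\frac18=c_4,\qquad
\mu_{\w_d}(6)=\frac5{64}=c_6,\qquad
\mu_{\w_d}(8)=\frac7{128}+\frac1{128(d^2+d+1)},
\end{equation}
whereas $c_8=7/128$.
\end{thm}

The only earlier proof we know is that of \cite{GKMN}. It classifies walks by their patterns and attaches a polynomial in $d$ to each pattern. It obtains \eqref{eq:values} by expanding the moments through order eight, and \eqref{eq:asymp} from a two-to-one correspondence between two families of patterns, which cancels the terms of order $1/d$.

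We instead pair up steps of a walk that use the same edge. Each pairing of $2k$ steps arises from at most $d^k$ walks, and each non-crossing pairing from exactly $d^k$. The upper bound gives existence and uniqueness. The equality writes $d^kC_k$ as a sum over the very walks that compute the $2k$th spectral moment, so the two sums can be compared term by term. No term of order $1/d$ appears, and the whole discrepancy in the eighth moment comes from the walks with edge sequences $aabbaabb$ and $abbaabba$.

This also repairs the existence and uniqueness step of \cite{GKMN}. There the numbers produced by a recursion are not shown to be the moments of a measure, and Carleman's condition is deduced from the assertion that they are at most $1$. That assertion is false (Remark \ref{rem:unbounded}). We prove $\mu_{\w_d}(2k)\le k!/4^k$ in its place.

Both counts have well-known ancestors. Bounding the contribution of every pairing by that of a non-crossing one is the idea behind the moment estimates of Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz's proof of the non-commutative Khintchine inequality \cite{Bu}. The exact count is the combinatorial form of a fact from free probability: \emph{free} semi-circular weights on a regular graph produce a semi-circular spectrum (see \cite{Vo,Sh,NS}). Non-crossing pairings of walks in trees are used by Cicuta and Pernici \cite{CP} for sparse block matrices, and by Dadoun and Oliveira Santos \cite{DS} for regular digraphs. Our contribution is to apply these ideas to the eigendistribution, and we need no result from these works. For related questions, see \cite{MP} on weighted regular graphs of growing degree, and \cite{EM,HP} on expansions around the semi-circle for Erd\H{o}s--R\'enyi graphs.

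We do the counting in \S\ref{sec:comb} and prove Theorem \ref{thm:main} in \S\ref{sec:eigen}.

\section{Combinatorial Preliminaries}\label{sec:comb}

\subsection{Closed walks}

Let $\Gamma_k$ be the set of closed walks of length $2k$ from the root of the infinite $d$-regular tree. Deleting an edge $e$ disconnects the tree, so a walk $\gamma\in\Gamma_k$ traverses $e$ in alternating directions, an even number $2n_e$ of times. The \emph{type} of $\gamma$ is the list of the non-zero $n_e$ in decreasing order; its entries sum to $k$. Given a distribution $\w$, we write
\[
m_n\ :=\ \mu_\w(2n),\qquad m(\gamma)\ :=\ \prod_e m_{n_e},
\]
where products over $e$ always run over the edges used by $\gamma$. The first lemma is the usual trace computation, as in \cite{McK,GKMN}.

\begin{lem}[Limiting Moments]\label{lem:moments}
For every distribution $\w$, the odd moments of $\nu_i$ tend to $0$, and the $2k$th moment tends to $\sum_{\gamma\in\Gamma_k}m(\gamma)$.
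\end{lem}

\begin{proof}
The $\ell$th moment of $\nu_i$ is the average, over vertices $v$, of the expected total weight of the closed walks of length $\ell$ from $v$. Here the weight of a walk is the product of the weights of its steps. Given $G_i$, H\"older's inequality bounds the contribution of any $v$ in absolute value by $d^\ell\,\E|w|^\ell$, where $w$ has distribution $\w$.

If the ball of radius $\ell$ about $v$ is not a tree, it contains a cycle of length at most $2\ell+1$. Each such cycle lies in a bounded number of these balls, so the expected proportion of such $v$ tends to $0$. For every other $v$ the ball is that of the $d$-regular tree. By independence of the weights, $v$ then contributes $\sum_{\gamma\in\Gamma_k}m(\gamma)$ if $\ell=2k$. It contributes $0$ if $\ell$ is odd, since a tree has no closed walk of odd length.
\end{proof}

\subsection{Counting walks by pairings}

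\begin{defi}
A \emph{pairing} of $\{1,\dots,2k\}$ is a partition into pairs, each consisting of an odd and an even number. Two pairs \emph{cross} if exactly one member of one lies between the members of the other. A pairing \emph{fits} $\gamma\in\Gamma_k$ if, for each of its pairs $\{s,t\}$, the $s$th and $t$th steps of $\gamma$ use the same edge. We write $\nc(\gamma)$ for the number of non-crossing pairings that fit $\gamma$.
\end{defi}

There are $k!$ pairings. It is classical that $\{1,\dots,2k\}$ has $C_k$ non-crossing partitions into pairs (see \cite{NS}). All of these are pairings in our sense, because the points between the two members of a pair are paired among themselves.

\begin{lem}[Fixing the Pairing]\label{lem:pairing}
A pairing of $\{1,\dots,2k\}$ fits at most $d^k$ walks in $\Gamma_k$. A non-crossing pairing fits exactly $d^k$.
\end{lem}

\begin{proof}
Build the walk one step at a time. There are $d$ choices at the earlier step of a pair, and at most one at the later step, whose edge is prescribed. This gives the bound.

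A non-crossing pairing $\pi$ contains a pair $\{s,s+1\}$. Delete it and renumber to get a non-crossing pairing $\pi'$. The walks that $\pi$ fits are obtained, once each, by taking a walk that $\pi'$ fits and inserting, after $s-1$ steps, a trip out and back along any of the $d$ edges at the current vertex. Induction from $k=0$ finishes the proof.
\end{proof}

\begin{lem}[Fixing the Walk]\label{lem:walk}
Exactly $\prod_e n_e!$ pairings fit a given $\gamma\in\Gamma_k$. If $\gamma$ has type $(n,1,\dots,1)$, with $n\ge1$ and possibly no trailing ones, then $\nc(\gamma)=C_n$.
\end{lem}

\begin{proof}
Between consecutive traversals of $e$ lies a closed walk, which has even length. So $e$ is used at $n_e$ odd steps and $n_e$ even steps, and these can be paired in $n_e!$ ways.

If $n_f=1$, the two steps along $f$ must be paired. The walk is on one side of $f$ between these steps, and on the other side before and after them. Hence this pair crosses no pair of steps sharing an edge. For type $(n,1,\dots,1)$, it therefore remains only to pair the $2n$ steps along one edge without crossings, which can be done in $C_n$ ways.
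\end{proof}

Now count the couples $(\gamma,\pi)$ in which $\pi$ fits $\gamma$, first allowing all pairings and then only non-crossing ones. The two lemmas give
\begin{align}
\sum_{\gamma\in\Gamma_k}\ \prod_e n_e!\ &\le\ d^k\,k!, \label{eq:all}\\
\sum_{\gamma\in\Gamma_k}\nc(\gamma)\ &=\ d^k\,C_k. \label{eq:nc}
\end{align}

\section{The eigendistribution}\label{sec:eigen}

We use the method of moments in its standard form \cite[\S30]{Bi}. If every moment of a sequence of distributions converges to a finite limit, then the sequence is tight, and each weak limit point has the limiting moments. A distribution whose $2k$th moment is at most $B^kk!$, for some $B$ and all $k$, is determined by its moments. In particular, if the limiting moments obey such a bound, the whole sequence converges weakly.

Scaling the weights scales the eigenvalues by the same factor. We may therefore work with $m_1=1$, and divide $m_k$ by $4^k$ at the end. By Lemma \ref{lem:moments}, the second moment of $T_d\w$ is then $d$, which forces $\lambda=d^{-1/2}$. So we are looking for fixed points of the map
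\[
S\w\ :=\ (T_d\w)^{(\sqrt d)}.
\]
By the same lemma, a fixed point has vanishing odd moments and satisfies
\begin{equation}\label{eq:fixed}
m_k\ =\ d^{-k}\sum_{\gamma\in\Gamma_k}m(\gamma)\qquad(k\ge1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Existence.} Let $\mathcal K$ be the set of distributions with vanishing odd moments, $m_1=1$, and $m_k\le k!$ for all $k$. For $\w\in\mathcal K$, the right side of \eqref{eq:fixed} is at most $k!$ by \eqref{eq:all}. Lemma \ref{lem:moments} and the method of moments show that $S\w$ exists, has this right side as its $2k$th moment, and lies in $\mathcal K$.

Let $\mathcal U\in\mathcal K$ be uniform on $\{-1,1\}$. Its even moments equal $1$, while those of $S\mathcal U$ are at least $1$ by Jensen's inequality. The right side of \eqref{eq:fixed} is a polynomial in $m_1,\dots,m_k$ with non-negative coefficients. By induction, the $2k$th moment of $S^j\mathcal U$ is therefore non-decreasing in $j$. It is at most $k!$, so it converges. The limits are the even moments of some $\w\in\mathcal K$, and they satisfy \eqref{eq:fixed} by continuity. Thus $S\w$ and $\w$ have the same moments, and so $S\w=\w$.

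\medskip
\emph{Uniqueness.} The $d$ walks that use a single edge contribute $dm_k$ to the sum in \eqref{eq:fixed}. The other terms involve only $m_1,\dots,m_{k-1}$. Since $d^k>d$ for $k\ge2$, equation \eqref{eq:fixed} and $m_1=1$ determine every $m_k$, regardless of the sequence $G_i$. Any fixed point with $m_1=1$ thus has the same moments as the one just constructed. That one lies in $\mathcal K$ and is determined by its moments, so the two are equal.

\medskip
\emph{The fourth and sixth moments.} Multiply \eqref{eq:fixed} by $d^k$ and subtract \eqref{eq:nc}. By Lemma \ref{lem:walk},
\begin{equation}\label{eq:hook}
m(\gamma)-\nc(\gamma)\ =\ m_n-C_n\qquad\text{if $\gamma$ has type $(n,1,\dots,1)$.}
\end{equation}
Moving the $d$ single-edge walks to the left side gives
\begin{equation}\label{eq:diff}
(d^k-d)(m_k-C_k)\ =\ \sum_{\substack{\gamma\in\Gamma_k\\ \text{not of type }(k)}}\big(m(\gamma)-\nc(\gamma)\big).
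\end{equation}
We have $m_1=C_1$. For $k=2$ the only type on the right is $(1,1)$, so $m_2=C_2=2$. For $k=3$ the types are $(1,1,1)$ and $(2,1)$, so $m_3=C_3=5$.

\medskip
\emph{The error term.} Let $k\ge4$. A walk using at least $k-1$ edges has type $(1,\dots,1)$ or $(2,1,\dots,1)$, so by \eqref{eq:hook} it contributes nothing to \eqref{eq:diff}. There are at most $k^{2k}d^{k-2}$ other walks. Indeed, if we number the edges in order of first use, such a walk is specified by a word of length $2k$ in fewer than $k$ letters, together with one of at most $d$ choices for each new edge. Both $m(\gamma)$ and $\nc(\gamma)$ lie between $0$ and $\prod_e n_e!\le k!$. As $d^k-d\ge d^k/2$, we get
\[
|m_k-C_k|\ \le\ \frac{2\,k!\,k^{2k}}{d^2}.
\]

\medskip
\emph{The eighth moment.} For $k=4$, \eqref{eq:hook} shows that only type $(2,2)$ contributes to \eqref{eq:diff}, and there $m(\gamma)=m_2^2=4$. Such a walk uses two adjacent edges, which we call $a$ and $b$ in order of first use. Its edge sequence is one of the following.
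\[
\begin{array}{llll}
\text{$a$ and $b$ meet at the root:} & aaaabbbb, & aabbbbaa, & aabbaabb;\\
\text{$a$ and $b$ meet elsewhere:} & aaabbbba, & abbbbaaa, & abbaabba.
\end{array}
\]
Each word comes from $d(d-1)$ walks, and rotating a word cyclically does not affect crossings. The words in the first two columns are rotations of $aaaabbbb$, so they have $\nc(\gamma)=2\cdot2=4$. Those in the last column are rotations of $aabbaabb$. For this word, of the four ways to pair the $a$'s without crossings and the $b$'s without crossings, only $\{1,6\},\{2,5\},\{3,8\},\{4,7\}$ has a crossing. So these two words have $\nc(\gamma)=3$, and
\[
m_4-14\ =\ \frac{2d(d-1)}{d^4-d}\ =\ \frac{2}{d^2+d+1}.
\]
Since $\mu_{\w_d}(2k)=m_k/4^k$, we have proved \eqref{eq:asymp} and \eqref{eq:values}.
\end{proof}

We close by justifying a comment from the introduction. It plays no part in the proof above.

\begin{rem}\label{rem:unbounded}
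For every $d\ge2$ the support of $\w_d$ is unbounded. Hence $\mu_{\w_d}(2k)\to\infty$ as $k\to\infty$, and the constant in \eqref{eq:asymp} cannot be independent of $k$.

To see this, suppose that a weight $w$ drawn from the fixed point has $R:=\operatorname{ess\,sup}|w|<\infty$. Let $F$ be a subtree consisting of the $d$ edges at the root and one further edge. The star with $d$ edges has largest eigenvalue $\sqrt d$. By the Perron--Frobenius theorem, $F$ has largest eigenvalue $\rho>\sqrt d$, with a positive eigenvector. So at least $c\rho^{2k}$ walks of $\Gamma_k$ stay in $F$, where $c>0$ does not depend on $k$. Choose $r<R$ with $r\rho>R\sqrt d$, and put $p=\mathbb P(|w|\ge r)>0$. Then $m_n\ge pr^{2n}$ for all $n$, and \eqref{eq:fixed} gives
\[
(R\sqrt d)^{2k}\ \ge\ d^km_k\ \ge\ c\,p^{d+1}(r\rho)^{2k},
\]
which fails for large $k$.
\end{rem}

\begin{thebibliography}{GKMN}

\bibitem[Bi]{Bi} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, New York, 1995.

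\bibitem[Bo]{Bo} B. Bollob\'as, \emph{A probabilistic proof of an asymptotic formula for the number of labelled regular graphs}, European J. Combin. \textbf{1} (1980), 311--316.

\bibitem[Bu]{Bu} A. Buchholz, \emph{Operator Khintchine inequality in non-commutative probability}, Math. Ann. \textbf{319} (2001), 1--16.

\bibitem[CP]{CP} G. M. Cicuta and M. Pernici, \emph{Sparse random block matrices}, arXiv:2106.10125.

\bibitem[DS]{DS} B. Dadoun and P. Oliveira Santos, \emph{A combinatorial view on star moments of regular directed graphs and trees}, arXiv:2309.02225.

\bibitem[EM]{EM} N. Enriquez and L. M\'enard, \emph{Spectra of large diluted but bushy random graphs}, arXiv:1310.8216.

\bibitem[GKMN]{GKMN} L. Goldmakher, C. Khoury, S. J. Miller and K. Ninsuwan, \emph{On the spectral distribution of large weighted random regular graphs}, arXiv:1306.6714 (2013). Our comments refer to this version.

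\bibitem[HT]{HT} U. Haagerup and S. Thorbj{\o}rnsen, \emph{Random matrices and $K$-theory for exact $C^*$-algebras}, Doc. Math. \textbf{4} (1999), 341--450.

\bibitem[HP]{HP} E.-M. Hainzl and \'E. de Panafieu, \emph{Tree walks and the spectrum of random graphs}, arXiv:2405.08347.

\bibitem[MP]{MP} C. Male and S. P\'ech\'e, \emph{Uniform regular weighted graphs with large degree: Wigner's law, asymptotic freeness and graphons limit}, arXiv:1410.8126.

\bibitem[McK]{McK} B. D. McKay, \emph{The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl. \textbf{40} (1981), 203--216.

\bibitem[NS]{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, London Math. Soc. Lecture Note Ser. \textbf{335}, Cambridge University Press, 2006.

\bibitem[Sh]{Sh} D. Shlyakhtenko, \emph{Random Gaussian band matrices and freeness with amalgamation}, Internat. Math. Res. Notices (1996), no. 20, 1013--1025.

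\bibitem[Vo]{Vo} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. \textbf{104} (1991), 201--220.

\end{thebibliography}

\end{document}
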